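\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dg}{^\circ}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Area}{Area}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\hgt}{ht}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{On the sharp constant in the horseshoe theorem for maximal distance minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A maximal distance minimizer for a compact set $M\subset\R^2$ and a number $r>0$ is a shortest closed connected set whose closed $r$-neighbourhood contains $M$. Cherkashin and Teplitskaya proved that all minimizers are horseshoes when $M$ is a closed convex curve with minimal radius of curvature $R>5r$.

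We prove this for $R\ge c_0r$, where $c_0=1+\sqrt6-\sqrt2=2.0352\ldots$, and show that the constant is optimal: if $r<R<c_0r$, then no minimizer for a long stadium of radius $R$ is a horseshoe.
\end{abstract}

\maketitle

\section{Preliminaries}

\subsection{Introduction}
Fix a compact set $M\subset\R^2$ and $r>0$. A set $\Sigma$ \emph{covers} $M$ if $\dist(y,\Sigma)\le r$ for all $y\in M$. A \emph{minimizer} is a closed connected set of least length (one-dimensional Hausdorff measure) that covers $M$. Minimizers exist~\cite{PS,MPS}; see~\cite{survey} for a survey.

Miranda, Paolini and Stepanov~\cite{MPS} conjectured that a minimizer for a circle of radius $R>r$ is a horseshoe, that is, a concentric arc prolonged by two tangent segments. Cherkashin and Teplitskaya~\cite{CT} confirmed this for $R>4.98r$. They also obtained the same description for every closed convex curve with minimal radius of curvature $R>5r$, and observed that it fails for long stadiums when $R/r$ is close to $1$. Cherkashin, Gordeev, Strukov and Teplitskaya showed that it fails for $R<1.75r$, and asked for the least constant that can replace $5$ \cite[Problem~5.1]{CGST}. The question is repeated, for general curves and for stadiums, after Question~1.2 in~\cite{T}. To our knowledge, $1.75$ and $5$ were the best bounds for this constant.

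We show that in both settings the answer is
\[
c_0:=1+4\sin\frac{\pi}{12}=1+\sqrt6-\sqrt2 .
\]
Our result says nothing about circles of radius less than $c_0r$.

The proof in~\cite{CT} first excludes branching far from $M$ and then compares turning angles. Here branching is allowed, and we compare lengths and areas instead. From~\cite{CT} we borrow the exchange argument that bounds an edge by $2r$, the use of the hexagonal geometry of Steiner trees, and the stadium as a test case. Lemma~\ref{ineq}(ii) adapts the classical proof of Bonnesen's inequality by inner parallel sets and form bodies (see~\cite{Sch,La}). The splitting of the length of an edge between its two sides in Subsection~\ref{seccentral} is in the spirit of the paired calibrations of Lawlor and Morgan~\cite{LM}.

Subsections~\ref{known} and~\ref{not} list the quoted results and the notation. Section~\ref{mr} contains the theorem, the extremal example and the chain of lemmas leading to the theorem. These lemmas are proved in Section~\ref{pr}.

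\subsection{Known properties of minimizers}\label{known}
A point of a minimizer $\Sigma$ is \emph{energetic} if removing any neighbourhood of it leaves a set that does not cover $M$. We use the following results on planar minimizers of positive length.
\begin{itemize}
\item[(a)] $\Sigma$ contains no loops~\cite{PS}.
\item[(b)] A non-energetic point has a neighbourhood in $\Sigma$ which is a segment passing through it, or a regular tripod (three segments at angles $2\pi/3$) centred at it~\cite{MPS}.
\item[(c)] $\Sigma$ is a finite union of simple curves with one-sided tangents, continuous from the corresponding side. Different branches at a point make angles of at least $2\pi/3$ (\cite{GT}; see also \cite[Theorem~2.2]{survey}). In particular, near its origin each branch is a graph over its tangent with an arbitrarily small Lipschitz constant.
\item[(d)] If $M$ is a closed convex curve with minimal radius of curvature greater than $r$, then $\Sigma\subset\conv M$, and energetic points can accumulate only at distance exactly $r$ from $M$ \cite[Section~3, Lemma~3.2]{CT}.
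\end{itemize}
The \emph{order} of a point of $\Sigma$ is the number of branches at it.

\subsection{Notation}\label{not}
In all arguments we rescale so that $r=1$.
\begin{itemize}
\item $|X|$ is the length of $X$, $|xy|$ is the distance between two points, $B_s(x)$ is an open disc, and $s_+=\max(s,0)$. The \emph{height} $\hgt(x)$ is the second coordinate of $x$.
\item Angles are measured clockwise from the upward direction: $n(\theta)=(\sin\theta,\cos\theta)$ and $t(\theta)=n(\theta+90\dg)$. Angles are often written in degrees, but integrals and numerical estimates use radians.
\item For a compact convex set $G$ put $h_G(\theta)=\max_{x\in G}x\cdot n(\theta)$. Then $\Per G=\int_0^{2\pi}h_G$, and sublinearity gives
\begin{equation}\label{trap}
\int_\alpha^{\alpha+2\varepsilon}h_G\le\bigl(h_G(\alpha)+h_G(\alpha+2\varepsilon)\bigr)\tan\varepsilon\qquad(0<\varepsilon<\pi/2).
\end{equation}
\item $M$ is a closed convex curve with minimal radius of curvature at least $R>1$. Equivalently, $N:=\conv M=K+\overline{B_R(0)}$ for a compact convex set $K$. We put
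\[
\rho=R-1,\qquad N_r=K+\overline{B_\rho(0)},\qquad M_r=\partial N_r,\qquad C=N\setminus\Int N_r .
\]
\item Each $x\in C$ is uniquely written as $x=k(x)+s\,n(\theta(x))$, where $k(x)$ is the point of $K$ nearest to $x$ and $\rho\le s\le R$. Along curves in $C$ we always use a continuous branch of $\theta$.
\item For $y\in M$ put $\delta_y(\theta)=y\cdot n(\theta)-h_{N_r}(\theta)$ and
\[
\ex(y)=\int_0^{2\pi}(\delta_y)_+=\Per\conv(N_r\cup\{y\})-\Per N_r .
\]
\end{itemize}
We record three elementary facts.
\begin{itemize}
\item[(N1)] A point $x\in C$ covers an arc of $M$ (possibly a point), and the segments from $x$ to this arc lie in $C$. Indeed, the only critical point of the distance from $x$ on $M$ with value at most $1$ is the point nearest to $x$.
\item[(N2)] If $R>2$, $x\in C$, $y\in M$ and $|xy|\le1$, then $|\theta(x)-\theta(y)|<30\dg$. Indeed, while this difference is at most $90\dg$, the point $y$ is at distance at least $R\sin|\theta(x)-\theta(y)|$ from the normal line through $x$.
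\item[(N3)] The function $(\delta_y)_+$ equals $1$ at $\theta(y)$ and does not increase as the angle from $\theta(y)$ grows. Also $\delta_y(\theta)\le R\cos(\theta-\theta(y))-\rho$, so for $R>2$ the function $\delta_y$ is positive only within $60\dg$ of $\theta(y)$.
\end{itemize}

\section{Main results}\label{mr}

\begin{definition}
A \emph{horseshoe} is a curve that covers $M$ and consists of an arc of the inner parallel curve $M_r$ and two nondegenerate segments tangent to $M_r$ at the ends of this arc.
\end{definition}

The definition in~\cite{CT} also asks that the ends be energetic and that the maximal distance be exactly $r$. Both conditions are automatic for a minimizer.

\begin{theorem}\label{main}
Let $c_0=1+\sqrt6-\sqrt2$.
\begin{itemize}
\item[(i)] If $M$ is a closed convex curve with minimal radius of curvature at least $c_0r$, then every minimizer for $M$ is a horseshoe.
\item[(ii)] If $r<R<c_0r$ and $M$ is the boundary of the $R$-neighbourhood of a sufficiently long segment, then no minimizer for $M$ is a horseshoe.
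\end{itemize}
\end{theorem}

Both parts use the following lemma, valid for all $R>1$.

\begin{lemma}\label{cover}
\begin{itemize}
\item[(i)] Suppose that a closed curve in $C$ winds around $\Int N_r$ and consists of a part of a set $X$ and of segments of length at most $1$, each joining a point of $M$ to a point of $X$. Then $X$ covers $M$.
\item[(ii)] For every $y\in M$ the set $\Sigma_y:=\partial\conv(N_r\cup\{y\})\setminus B_1(y)$ is a horseshoe of length $\Per N_r-2+\ex(y)$. Every minimizer contained in $C$ is one of the sets $\Sigma_y$.
\end{itemize}
\end{lemma}

The next example proves part (ii) of the theorem. A gap on a long flat side saves almost $2$, and a second gap can be opened at the price of one crossbar.

\begin{example}\label{stadium}
Let $K=[-T,T]\times\{0\}$ and $2\le R<c_0$. Put
\[
w^\pm=(\pm\sin15\dg,\,R-\cos15\dg),\qquad y=(T/2,R).
\]
Replace the upper side of $M_r$ by the polygonal line $(-T,\rho),\,w^-,\,w^+,\,y,\,(T,\rho)$, and the lower side by the centrally symmetric line. The length of the closed curve obtained is $\Per N_r+o(1)$ as $T\to\infty$.

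Remove its parts in $B_1(y)$ and $B_1(-y)$, and remove the two segments $\pm[w^-w^+]$. Add the tree on the four points $\pm w^+,\pm w^-$ that consists of two regular tripods with a common vertical edge. This tree has length $2(R-\cos15\dg)+2\sqrt3\sin15\dg=2R-4\sin15\dg$. The resulting set is connected. It covers $M$ by Lemma~\ref{cover}(i), because $w^\pm$ are at distance $1$ from $(0,R)$. Its length is
\[
\Per N_r-4-4\sin15\dg+(2R-4\sin15\dg)+o(1)=\Per N_r-2+2(R-c_0)+o(1).
\]
If $1<R<2$, take $w^\pm=(0,\rho)$ and a vertical segment instead of the tree. The length is then $\Per N_r-2+2(R-2)+o(1)$.

In both cases the length is less than $\Per N_r-2$ for large $T$. A minimizing horseshoe would lie in $C$, so by Lemma~\ref{cover}(ii) it would be longer than $\Per N_r-2$.
\end{example}

\subsection{The outline of the proof}\label{op}
In our notation $R$ is only a lower bound for the radius of curvature. So for part (i) we may and do fix
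\[
R=c_0,\qquad \rho=4\sin15\dg=1.035276\ldots
\]
Let $\Sigma$ be a minimizer. We divide a neighbourhood of $N_r$ into convex faces, one for each gap of $\Sigma$. If there are several faces, isoperimetric estimates show that two of them are long, as in Example~\ref{stadium}. A calibration then shows that whatever lies between these two faces costs at least $2$.

A \emph{jump} is a point of $M$ with more than one nearest point in $\Sigma$.

\begin{lemma}\label{jumps}
There are finitely many jumps $y_1,\dots,y_m$ (numbered clockwise), and $m\ge1$. At $y_i$ the nearest point map has distinct one-sided limits $x_i^-$ (before) and $x_i^+$ (after). Between $y_i$ and $y_{i+1}$ it traces a simple arc $O_i$, possibly a point, from $x_i^+$ to $x_{i+1}^-$. The closed arcs $O_i$ are pairwise disjoint. Together with the segments $[y_ix_i^\pm]$ they form a Jordan curve $\Gamma\subset C$ surrounding $\Int N_r$.
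\end{lemma}

We call $x_i^\pm$ the \emph{feet} of $y_i$, and $[y_ix_i^\pm]$ its \emph{spokes}. The arcs $O_i$ cover $M$, so $\Sigma$ is the smallest subtree of itself containing all of them. If $m=1$, then $\Sigma=O_1\subset C$. \emph{All the lemmas below assume $m\ge2$.} The closures of the components of $\Sigma\setminus\bigcup O_i$ are called \emph{inner trees}.

\begin{lemma}\label{faces}
\begin{itemize}
\item[(i)] The leaves of an inner tree are feet, its other vertices are centres of regular tripods, and its edges are segments of length at most $2$.
\item[(ii)] The inner trees lie inside $\Gamma$ and cut the domain bounded by $\Gamma$ into $m$ closed \emph{faces} $F_i$. The face $F_i$ is convex. It is bounded by the spokes of $y_i$ and the path $P_i\subset\Sigma$ from $x_i^-$ to $x_i^+$.
\item[(iii)] Call a face and an inner tree \emph{adjacent} if they share an edge. The adjacency graph is a tree. The common edges of an adjacent pair form a polygonal line $\sigma$ of diameter at most $4$ that turns by $60\dg$ at each vertex.
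\item[(iv)] Suppose that such a line $\sigma\subset\partial F$ meets $\Int N_r$. Let $a^-,a^+$ be the first and last points of the closure of $\sigma\cap\Int N_r$. Then the part of $\sigma$ between $a^-$ and $a^+$, together with an arc of $M_r$, bounds a convex set $G(\sigma)$. The set $G(\sigma)\cap\Int N_r$ is the part of $\Int N_r$ on the same side of $\sigma$ as $F$.
\end{itemize}
\end{lemma}

We call $\sigma$ a \emph{wall} of $F$, and write $\Theta(\sigma)$ for the turning of the arc of $M_r$ in (iv). A face is \emph{terminal} if it has only one wall, and \emph{large} if $\Area(F\cap N_r)\ge\pi\rho^2$. When only one face is under discussion we omit its index. Put
\[
\mu(X)=\rho^{-1}\Area\bigl(X\cap(N_r\setminus K)\bigr).
\]
By Steiner's formula, $\Per N_r-\mu(N_r)=\pi\rho$.

\begin{lemma}\label{ineq}
\begin{itemize}
\item[(i)] If $\Area(F\cap N_r)=\pi u^2$ with $0\le u<\rho$, then
\[
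|P|-|x^-x^+|>\frac{2\pi u^2}{\rho+u}\ge\mu(F).
\]
\item[(ii)] If $G=G(\sigma)$ has area at least $\pi\rho^2$, then
\[
\Per G-\mu(G)\ge\pi\rho+s(\sigma),\qquad\text{where } s(\sigma):=\bigl(0.051(2\pi-\Theta(\sigma))-0.043\bigr)_+ .
\]
\item[(iii)] For every face, every compact convex $G\subset\conv P$ and every interval $W$ of length $\pi/3$,
\[
|P|-|x^-x^+|\ge\Per G-4\cos15\dg+\int_W(y\cdot n-h_G).
\]
\end{itemize}
\end{lemma}

\begin{definition}
A terminal large face is \emph{long} if its wall $\sigma$ meets $\Int N_r$ and
\begin{equation}\label{long}
\int_W\bigl(y\cdot n-h_{G(\sigma)}\bigr)<0.385\quad\text{for every interval $W$ of length }\pi/3 .
\end{equation}
\end{definition}

\begin{lemma}\label{twolong}
There are at least two long faces.
\end{lemma}

Dropping the cyclic numbering, denote two long faces by $F_1,F_2$, their jumps by $y_1,y_2$ and their walls by $\sigma_1,\sigma_2$. Going clockwise along $\Gamma$ we meet
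\[
y_1,\ z_1,\ z_2,\ y_2,\ z_2',\ z_1',
\]
where $z_i,z_i'$ are the ends of $\sigma_i$. We follow $\theta$ continuously along this route and put $\theta_i=\theta(y_i)$. The parts of $\Gamma$ from $z_1$ to $z_2$ and from $z_2'$ to $z_1'$ are the \emph{upper} and \emph{lower chains}. Either may be a point.

\begin{lemma}\label{axis}
The coordinates can be chosen so that
\begin{itemize}
\item[(i)] $-180\dg\le\theta_1\le0\le\theta_2\le180\dg$, and
\[
\theta(z_1)\ge-30\dg,\quad\theta(z_2)\le30\dg,\quad\theta(z_2')\ge150\dg,\quad\theta(z_1')\le210\dg;
\]
\item[(ii)] the upper chain lies at height at least $\rho$ and its jumps at height at least $R$, while the lower chain lies at height at most $-\rho$ and its jumps at height at most $-R$.
\end{itemize}
\end{lemma}

The central Lemma is the place where the exact value of $c_0$ is needed.

\begin{lemma}\label{central}
$|\Sigma|>\Per N_r-2+\min\{\ex(y_1),\ex(y_2)\}$.
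\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
If $m\ge2$, then by Lemmas~\ref{twolong} and~\ref{central} one of the horseshoes $\Sigma_{y_1},\Sigma_{y_2}$ is shorter than $\Sigma$, which is impossible. So $m=1$ and $\Sigma\subset C$, and Lemma~\ref{cover}(ii) gives (i). Part (ii) is Example~\ref{stadium}.
\end{proof}

In particular, under the hypothesis of (i) the minimizers are exactly the sets $\Sigma_y$ for which $y$ minimizes $\ex$ on $M$.

\section{Proofs}\label{pr}

\begin{proof}[Proof of Lemma~\ref{cover}]
(i) The inner normal segment of length $1$ at a point $y\in M$ meets the curve at some point $p$. If $p\in X$, we are done. Otherwise $p\in[y'x]$ with $y'\in M$, $x\in X$ and $|y'x|\le1$. Since $y$ is the point of $M$ nearest to $p$, we get $|yx|\le|y'p|+|px|\le1$.

(ii) The tangent segments from $y$ to $M_r$ are longer than $1$, so the first claim follows from (i). Let $\Sigma\subset C$ be a minimizer. Being a tree, it lifts to the universal cover of $C$. By (N1) the lift covers a compact interval of the lifted $M$. This interval projects onto $M$, so it contains two consecutive lifts of some point $y$. Hence a path in $\Sigma$ and two segments of length at most $1$ ending at $y$ form a closed curve winding around $\Int N_r$. Its length is at most $|\Sigma|+2$ and at least $\Per\conv(N_r\cup\{y\})=|\Sigma_y|+2$. Minimality forces equality. So the curve is the boundary of this convex hull, and $\Sigma=\Sigma_y$.
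\end{proof}

A \emph{connector} is a segment from a point of $M$ to one of its nearest points in $\Sigma$. Connectors lie in $C$ and meet $\Sigma$ only at their ends. Two connectors with different ends in $\Sigma$ can meet only at a common end on $M$. By (c) and (d), no connector ends at a point of order $3$.

We shall use the following \emph{shortcut argument}. Consider an arc of $\Sigma$ whose inner points have order $2$. Suppose that every $y\in M$ has a connector that either ends off the open arc or meets its chord. Then the arc is straight, since replacing it by the chord preserves covering and connectedness.

\begin{proof}[Proof of Lemma~\ref{jumps}]
Let $y\to y_0$ along $M$ from one side. If $x',x_0$ are nearest points for $y,y_0$, then $(y-y_0)\cdot(x'-x_0)\ge0$. The nearest points for $y_0$ lie on a semicircle centred at $y_0$. Hence all nearest points for $y$ converge to a single point $x$, the nearest point for $y_0$ with extreme tangential coordinate on that side. In particular, the two limits at a jump are distinct.

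We claim that $y$ is not a jump when it is close to $y_0$. By compactness this gives finiteness.

Suppose that $x\notin M_r$. By (b) and (d), near $x$ the set $\Sigma$ consists of one or two segments issuing from $x$. A point with two nearest points close to $x$ must lie on the bisector of an angle less than $\pi$ between these segments, close to $x$. Such a point belongs to $\Int N$, and not to $M$.

Suppose that $x\in M_r$. The nearest points for $y$ lie in $C\setminus B_1(y_0)$, hence on branches tangent to $M_r$ at $x$. Near $x$ these branches form a graph of small slope over the tangent line. All connectors ending near $x$ are almost perpendicular to this line and come from above. By the shortcut argument no subarc of the graph lies below its chord. So the graph is concave, and $y$ has only one nearest point on it. The claim follows.

If there were no jumps, the nearest point map would give a closed curve in $\Sigma\cap C$ winding around $\Int N_r$, contrary to (a). So $m\ge1$.

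Let $p$ be a nearest point for two points $y\ne y'$, and let $J$ be the arc between them covered by $p$. Consider the region bounded by $J$, $[yp]$ and $[y'p]$. The part of $\Sigma$ in it is attached to the rest only at $p$. It is not needed to cover $J$, and since connectors do not cross, it is not needed to cover $M\setminus J$. So this part is $\{p\}$, and $p$ is the only nearest point for all inner points of $J$.

It follows that different arcs $O_i$ are disjoint. It also follows that the map tracing $O_i$ has connected fibres, so $O_i$ is a simple arc or a point. Thus $\Gamma$ is a Jordan curve. Sliding along connectors deforms it into $M$ within $C$, so it surrounds $\Int N_r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{faces}]
(i) Points outside $\bigcup O_i$ are not energetic, so (b) applies to them. No point of $O_i$ has order $3$, so inner trees are attached only at feet. Removing an open edge of an inner tree splits $\Sigma$ into two parts, each containing some arcs $O_i$. For some $i$ the feet $x_i^\pm$ lie in different parts. We may reconnect the parts by $[x_i^-x_i^+]$, so the edge has length at most $2$.

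(ii) An inner tree outside $\Gamma$ would join two different arcs $O_i$. Together with $\Gamma$ it would then cut off some $y_j$ from its outer normal ray, which is impossible since $\Sigma\subset N$. The graph formed by $\Sigma$ and the spokes has $m$ bounded faces. By (a) each of them has a jump on its boundary, and each jump borders only one of them. This gives the description of $\partial F_i$.

It remains to check that $F$ is locally convex. This is clear at $y$ and at centres of tripods. Every point of $M$ has a connector that avoids $\Int F$. Near an inner point of $P$ of order $2$, the face is the subgraph of a Lipschitz function, and the shortcut argument shows that this function is concave. At a foot of order $2$, both branches avoid the open disc centred at $y$ whose boundary passes through the foot. They make an angle of at least $120\dg$, so the angle of $F$ there is at most $150\dg$.

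Finally, suppose that $F$ has an angle greater than $\pi$ at a foot $x$ of order $1$. Let $\tau$ be the unit tangent at $x$ pointing out of $\Sigma$, and let $\nu$ be the unit normal pointing to the side of $P$ opposite to $F$. There is $c>0$ such that each connector ending near $x$ and avoiding $\Int F$ leaves $\Sigma$ in a direction $u$ with $u\cdot\nu\ge c$. Parametrize a short piece of $P$ ending at $x$ by arc length $s\ge0$, and move its points by $s\eta(\nu-c\tau/2)$ with small $\eta>0$. The length decreases. The displacement makes an angle with each such $u$ that is uniformly less than $90\dg$, so $M$ stays covered. This is a contradiction.

(iii) Each inner tree separates the faces adjacent to it from one another inside $\Gamma$. Hence the adjacency graph is a tree, and a wall is the path between two consecutive leaves. Its vertices have exterior angle $60\dg$. By convexity of $F$ its edges have pairwise different directions. (Otherwise it would turn by $2\pi$, and $y\in\partial N$ would lie on a segment between two centres of tripods, which are in $\Int N$.) The positive projections on any line of six unit vectors at successive angles of $60\dg$ add up to at most $2$. So (i) gives $\diam\sigma\le4$.

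(iv) Let $\sigma'$ be the part of $\sigma$ between $a^-$ and $a^+$. Let $X\supset F$ be the intersection of the half-planes bounded by the lines of its edges. Then $\partial X$ consists of $\sigma'$ and the prolongations of its extreme edges beyond $a^\pm\in M_r$. These prolongations miss $\Int N_r$. Hence the convex set $X\cap\Int N_r$ is the whole part of $\Int N_r$ on the side of $F$. Its boundary returns from $a^+$ to $a^-$ along an arc of $M_r$. This arc and $\sigma'$ form a locally convex Jordan curve, which bounds $G(\sigma)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{ineq}]
(i) The inner points of the chord $[x^-x^+]$ are closer to $y$ than $\Sigma$ is, so $|P|>|x^-x^+|$. This settles the case $u=0$. Let $A=\pi u^2>0$. Take $y=0$ and $\theta(y)=0$, so that $N_r\subset H:=\{\hgt\le-1\}$. Let $[b^-b^+]=F\cap\partial H$, where $b^-$ is on the left. Put $d=|b^-b^+|$ and $p=\Per(F\cap H)-d$. Then $|P|\ge|x^-b^-|+p+|b^+x^+|$.

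Let $e$ be the unit vector along $x^+-x^-$, making an angle $\varphi\le\pi/2$ with $(1,0)$. Put $w^\pm=(\cos\beta,\pm\sin\beta)$. Projecting $b^--x^-$ on $w^-$ and $x^+-b^+$ on $w^+$, and using $|x^\pm|\le1$, we get
\[
|P|-|x^-x^+|\ge p-d\cos\beta+2\sin\beta-|w^+-e|-|w^--e|.
\]
For $\beta\ge\varphi$ the last two norms add up to $4\sin(\beta/2)\cos(\varphi/2)$. For $\beta<\varphi$ use the inequality with $\varphi$ in place of $\beta$, whose right side is $p-d\cos\varphi\ge p-d\cos\beta$. So for all $\beta\in(0,\pi/2]$ the left side is at least $p-d\cos\beta-g(\beta)$, where $g(\beta)=4\sin(\beta/2)-2\sin\beta$.

The part of the unit disc below height $-\cos\beta$ has area $j(\beta)=\beta-\sin\beta\cos\beta$. Twice its mixed area with $F\cap H$ is at most $p-d\cos\beta$. Minkowski's inequality $V(X,Y)^2\ge\Area X\cdot\Area Y$ therefore gives
\begin{equation}\label{cap}
|P|-|x^-x^+|\ge2\sqrt{Aj(\beta)}-g(\beta).
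\end{equation}
With $c=\cos(\beta/2)$ we have $g'/j'=(1+2c)/(4c^2(1+c))$, which increases with $\beta$. So $g/j$ increases too. Since $g(75\dg)<0.504$ and $j(75\dg)>1.058$, we have $g\le j/2$ up to $75\dg$.

If $u\le0.29$, choose $\beta\le75\dg$ with $j(\beta)=4A$. Then \eqref{cap} gives the bound $2A>2A/(\rho+u)$. If $0.29\le u\le\rho$, take $\beta=\pi/2$. The linear function $\sqrt2\pi u-2\sqrt2+2$ exceeds the convex function $2\pi u^2/(\rho+u)$ at both ends of this interval ($0.45>0.40$ and $3.77>3.26$), hence throughout.

(ii) Let $\varphi_i$ be the exterior angles at the corners of $G$. Their sum is $2\pi-\Theta(\sigma)$, and all but at most two of them equal $\pi/3$. The function $\tan(\varphi/2)-\varphi/2-0.051\varphi$ is positive at $\pi/3$. Its minimum on $[0,\pi)$, attained where $\tan^2(\varphi/2)=0.102$, exceeds $-0.0215$. Thus $\sum(\tan(\varphi_i/2)-\varphi_i/2)\ge s:=s(\sigma)$. Put $c=\pi+s$.

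Let $G^*$ be the intersection of the half-planes $\{x\cdot n\le1\}$ over all unit vectors $n$ outside the open normal cones of the corners. Then $\Per G^*\ge2c$. The inner parallel sets $G_{-\lambda}$ satisfy $G_{-\lambda}+\lambda G^*\subset G$, so $\Per G_{-\lambda}\le(p-2c\lambda)_+$, where $p=\Per G$. Integrating over $\lambda>0$ gives $\Area G\le p^2/(4c)$, whence $p\ge2\rho\sqrt{\pi c}$. Moreover, $(G\cap N_r)_{-\rho}\subset K$, and so
\[
\rho\,\mu(G)\le\int_0^\rho\Per\,(G\cap N_r)_{-\lambda}\,d\lambda\le\int_0^\rho(p-2c\lambda)_+\,d\lambda .
\]
If $p\ge2\rho c$, this gives $p-\mu(G)\ge\rho c\ge\pi\rho+s$. Otherwise, since $s<0.28$,
\[
p-\mu(G)\ge p-\frac{p^2}{4\rho c}\ge2\rho\sqrt{\pi c}-\pi\rho\ge\rho\Bigl(\pi+s-\frac{s^2}{4\pi}\Bigr)\ge\pi\rho+s .
\]

(iii) Take $y=0$ and $W=[-\varepsilon,\varepsilon]$, where $\varepsilon=\pi/6$. Name the feet $x,x'$ so that $x-x'=|xx'|\,t(\varphi)$ with $|\varphi|\le\pi/2$. By symmetry let $\varphi\ge0$. We have $|P|+|xx'|=\int_0^{2\pi}h_{\conv P}$, and $h_{\conv P}\ge h_G$ outside $W$. So it suffices to show that
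\[
I:=\int_W\max(x\cdot n,\,x'\cdot n)-2\,t(\varphi)\cdot(x-x')\ge-4\cos(\varepsilon/2).
\]
Recall that $t'=-n$. If $\varphi\le\varepsilon$, then
\[
I=-x\cdot\bigl(t(\varphi)+t(\varepsilon)\bigr)+x'\cdot\bigl(t(\varphi)+t(-\varepsilon)\bigr)\ge-4\cos(\varepsilon/2)\cos(\varphi/2).
\]
If $\varphi>\varepsilon$, then $I=-2x\cdot t(\varphi)+x'\cdot\bigl(2t(\varphi)+t(-\varepsilon)-t(\varepsilon)\bigr)$. The last vector has norm $2\sqrt{1-2\sin\varepsilon\sin\varphi+\sin^2\varepsilon}\le2\cos\varepsilon$. Hence $I\ge-4\cos^2(\varepsilon/2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{twolong}]
{\sc Step 1: there is a large face.} Suppose not. Write $\Area(F_i\cap N_r)=\pi u_i^2$, and let $u_1<\rho$ be the largest $u_i$. All the arcs $O_i$ together with the chords $[x_i^-x_i^+]$, $i\ne1$, form a competitor. Also $2|\Sigma|=\sum|O_i|+\sum|P_i|$. So Lemma~\ref{ineq}(i) gives
\[
|\Sigma|\ge|P_1|+\sum_{i\ne1}\bigl(|P_i|-|x_i^-x_i^+|\bigr)>|P_1|+\frac{2(\Area N_r-\pi u_1^2)}{\rho+u_1}.
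\]
Since $\Area N_r\ge\rho\Per K+\pi\rho^2$, the last term is at least $\Per K+2\pi(\rho-u_1)=\Per N_r-2\pi u_1$. Comparing support functions and using the isoperimetric inequality, we get
\[
|P_1|+2\ge\Per F_1\ge\Per(F_1\cap N_r)+\ex(y_1)\ge2\pi u_1+\ex(y_1).
\]
Hence $|\Sigma|>|\Sigma_{y_1}|$, a contradiction.

{\sc Step 2: for every large face $F_*$ there is a long face other than $F_*$.} Long faces are large, so applying this twice proves the lemma.

Root the adjacency tree at $F_*$ and take an inner tree $Z$ farthest from the root. Let $\sigma_0\subset Z$ be the wall of its parent, with ends $z,z'$. The other faces adjacent to $Z$, its \emph{children}, are terminal. They border an arc $\Gamma'$ of $\Gamma$ from $z$ to $z'$. Let $O=\Sigma\cap\Gamma'$ and $S=Z\cup O$. Sums below run over the children.

By Lemma~\ref{cover}(i), we may replace $S$ by any curve $\gamma\subset C$ from $z$ to $z'$ that is homotopic to $\Gamma'$ in $C$. So $|S|\le|\gamma|$. In particular $|S|\le|O|+\sum|x_i^-x_i^+|$. Since $2|S|=|O|+|\sigma_0|+\sum|P_i|$, we obtain for every such $\gamma$
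\begin{equation}\label{exch}
\sum\bigl(|P_i|-|x_i^-x_i^+|\bigr)\le|S|-|\sigma_0|\le|\gamma|-|\sigma_0| .
\end{equation}
The left side is positive. If $\sigma_0$ missed $\Int N_r$, then all of $\Int N_r$ would lie on the side of $F_*$, and $\gamma=\sigma_0$ would contradict \eqref{exch}. So $G_0=G(\sigma_0)$ is defined, and it contains $F_*\cap\Int N_r$.

Obtain $\gamma$ from $\sigma_0$ by replacing its part on $\partial G_0$ with the arc of $M_r$ complementary to the arc bounding $G_0$. This does not change winding numbers about the points of $\Int(G_0\cap N_r)$, so $\gamma$ is admissible. We have $|\gamma|-|\sigma_0|=\Per N_r-\Per G_0$ and $\sum\mu(F_i)=\mu(N_r)-\mu(G_0)$. With $E_i:=|P_i|-|x_i^-x_i^+|-\mu(F_i)$, inequality \eqref{exch} and Lemma~\ref{ineq}(ii) give
\begin{equation}\label{sumE}
s(\sigma_0)+\sum E_i\le0 .
\end{equation}

A child that is not large has $E_i>0$ by Lemma~\ref{ineq}(i). So the number $b$ of large children is positive. The wall $\sigma_i$ of a large child separates it from $F_*$, and so meets $\Int N_r$. Also $\mu(G(\sigma_i))=\mu(F_i)$. Moreover $G(\sigma_i)\subset\conv P_i$, because the triangle $x_i^-y_ix_i^+$ meets $N_r$ at most in a foot. If this child is not long, then Lemma~\ref{ineq}(ii),(iii) give
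\[
E_i\ge s(\sigma_i)+\pi\rho-4\cos15\dg+0.385>s(\sigma_i)-0.227 .
\]
The arcs of $M_r$ bounding $G_0$ and these $b$ sets $G(\sigma_i)$ do not overlap, so their turnings add up to at most $2\pi$. The sum of the corresponding $b+1$ numbers $s(\cdot)$ is therefore at least
\[
0.051\cdot2\pi b-0.043(b+1)\ge0.234\,b .
\]
This contradicts \eqref{sumE} unless some child is long.
\end{proof}

To prove Lemma~\ref{axis} we first describe a single long face $F$. Let $z^-,a^-,a^+,z^+$ be the ends of its wall $\sigma$ and the points from Lemma~\ref{faces}(iv), in their order along $P$. We follow $\theta$ from $y$ along $\partial F$ in both directions, up to $a^-$ and $a^+$. Let $y^\pm$ be the jump that has $z^\pm$ as a foot: this is $y$ if $z^\pm=x^\pm$, and the neighbouring jump otherwise.

\begin{lemma}\label{shape}
Let $F$ be long and $\Theta(\sigma)\le210\dg$. Take $\theta(y)=0$. Possibly after a reflection, there are $\psi\in[30\dg,105\dg]$ and $k\in K$ such that
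\begin{itemize}
\item[(i)] $\theta(a^-),\theta(z^-)<\psi-180\dg$ and $\theta(a^+),\theta(z^+),\theta(y^+)\ge\psi-30\dg$;
\item[(ii)] for every $\zeta\in[\psi-30\dg,\psi]$,
\begin{align*}
&\text{either }\ \theta(y^+)\ge\zeta\ \text{ or }\ n(\zeta)\cdot(y^+-k)\ge R,\\
&\text{either }\ \theta(y^-)\le\zeta-180\dg\ \text{ or }\ n(\zeta)\cdot(y^--k)\le-R;
\end{align*}
\item[(iii)] $n(\psi)\cdot(y^--k)>-R$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $y=0$ and $G=G(\sigma)$. The part of $\partial F$ above height $-1$ is an arc containing $y$ but not $a^\pm$. Hence $h_G(0)\le-1$. Also $h_K(0)=-R$.

{\sc Step 1: consequences of \eqref{long}.} The windows $[0,60\dg]$ and $[-60\dg,0]$, together with \eqref{trap}, give $h_G(\pm60\dg)>0$. So $G$ has points on both sides of the vertical axis, and the normal segment at $y$ lies in $\Int F\cup\{y\}$. Consequently $\theta\ge0$ on $\partial F$ between $y$ and $a^+$, and $\theta\le0$ between $y$ and $a^-$. Moreover $\Theta(\sigma)=\theta(a^+)-\theta(a^-)$. Reflecting if necessary, we assume that $\theta(a^+)\le-\theta(a^-)$. Then $\theta(a^+)\le105\dg$.

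Put $h^\pm=h_G(\pm30\dg)$. The window $[-30\dg,30\dg]$ gives $(h^++h^--2)\tan15\dg>-0.385$, so
\[
h^++h^->0.563 .
\]
The support lines of $G$ with normals $\pm30\dg$ cross height $-1$ at the points $c^\pm=(\pm(2h^\pm+\sqrt3),-1)$. The corresponding support points lie on these lines, not above $c^\pm$, so they are more than $4.5$ apart. Hence they cannot both lie on $\sigma$. If $\theta(a^-)>-30\dg$, then $\theta(a^+)<30\dg$, and both would lie on $\sigma$. Therefore $\theta(a^-)\le-30\dg$, and $h^-=h_K(-30\dg)+\rho$.

Let $q^\pm=(\pm T^\pm,-R)$ be the points where the support lines of $K$ with normals $\pm30\dg$ meet the one with normal $0$. Then $T^-=2h^-+\sqrt3R-2\rho>2h^-+1.454$. If $\theta(a^+)>30\dg$, then likewise $T^+>2h^++1.454$.

{\sc Step 2: a distant point of $\sigma$.} Let $\sigma^\pm\subset C$ be the part of $\sigma$ between $z^\pm$ and $a^\pm$, and put
\[
\psi=\max\bigl(30\dg,\ \min\nolimits_{\sigma^+}\theta\bigr).
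\]
Let $k'$ be any support point of $K$ with normal in $[-60\dg,-30\dg]$. We claim that there is a point $g\in\sigma$, independent of $k'$, with
\begin{equation}\label{far}
n(\varphi)\cdot(g-k')\ge\lambda(\varphi):=4.3\sin\varphi+\rho\cos\varphi\qquad(\psi\le\varphi\le120\dg).
\end{equation}
Note that $\lambda>3.04$ on $[30\dg,120\dg]$, that $\lambda>4.2$ on $[60\dg,90\dg]$, and that $\lambda(120\dg)>3.2$.

The vector $q^--k'$ is a nonnegative combination of $n(30\dg)$ and $n(60\dg)$, so $n(\varphi)\cdot(q^--k')\ge0$. If $\theta(a^+)\le30\dg$, then $\psi=30\dg$, and we let $g\in\sigma$ be a support point of $G$ with normal $30\dg$. Now $g-c^+$ is a nonnegative multiple of $n(120\dg)$, and $c^+-q^-=(2h^++\sqrt3+T^-,\rho)$ has first coordinate greater than $4.3$. This gives \eqref{far}.

If $\theta(a^+)>30\dg$, let $p\in C$ be any point with $\theta(p)=\psi$. Then $k(p)-q^+$ is a nonnegative combination of $n(120\dg)$ and $n(\psi+90\dg)$, and $T^++T^->4.03$. Hence
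\begin{equation}\label{far2}
n(\varphi)\cdot(p-k')\ge4.03\sin\varphi+\rho\cos(\varphi-\psi)\ge4.03\sin\varphi+\rho\cos(\varphi-30\dg)\ge\lambda(\varphi).
\end{equation}
We let $g$ be such a point on $\sigma^+$.

{\sc Step 3: proof of (i) and (iii).} Let $k$ be a support point of $K$ with normal $-60\dg$, and let $p\in\sigma^-$. If $\theta(p)\in[\psi-180\dg,-60\dg]$, then for $\varphi=\theta(p)+180\dg$ we get $n(\varphi)\cdot(g-p)\ge\lambda(\varphi)+\rho>4$. If $\theta(p)\in[-60\dg,-30\dg]$, then \eqref{far} with $k'=k(p)$ gives $n(120\dg)\cdot(g-p)>3.2+\rho\cos30\dg>4$. Both contradict $\diam\sigma\le4$. Since $\theta(a^-)\le-30\dg$, it follows that $\theta<\psi-180\dg$ on all of $\sigma^-$.

The rest of (i) is clear if $\psi=30\dg$. Otherwise it follows from the definition of $\psi$ and (N2). Every point of the spoke $[z^-y^-]$ is within distance $5$ of $g$. So $n(\psi)\cdot(y^--k)>3.04-5>-R$, which is (iii).

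{\sc Step 4: the first line of (ii).} Suppose that $\theta(y^+)<\zeta$. We have $n(\alpha)\cdot(y^+-k)\ge R$ for $\alpha=\theta(y^+)$, and the angles $\alpha$ with this property form an arc. So it is enough to check the inequality for $\alpha=\psi$.

If $\psi>30\dg$, then $\theta(z^+)\ge\psi$, and the spoke $[y^+z^+]$ contains a point $p$ with $\theta(p)=\psi$. By \eqref{far2}, $n(\psi)\cdot(y^+-k)>3.04-1>R$.

Let $\psi=30\dg$, and let the support lines of $K$ with normals $-60\dg$ and $0$ meet at $(-T,-R)$. By (i), $h_G=h_K+\rho$ on $[-60\dg,0]$. For this window, \eqref{long} and \eqref{trap} give $T/2-\sqrt3R/2+\pi\rho/3>-0.385$, so $T>0.58$. Hence
\[
n(30\dg)\cdot(y^+-k)\ge n(30\dg)\cdot(y-k)\ge T/2+\sqrt3R/2>R .
\]

{\sc Step 5: the second line of (ii).} Suppose that it fails, and put $w=y^--k$. The function $n(\alpha)\cdot w$ is less than $R$ at $\alpha=\zeta-180\dg$ and at least $R$ at $\alpha=\theta(y^-)$. Let $\alpha$ be the first angle in between at which it equals $R$. Then $w=Rn(\alpha)+s\,t(\alpha)$ with $s\ge0$. By (i) and (N2),
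\[
\psi-210\dg<\alpha\le\theta(y^-)<\psi-150\dg .
\]
If $\psi\le60\dg$, then $n(\psi+30\dg)\cdot(g-y^-)>4.2+R/2>5$. If $\psi>60\dg$, the first inequality of \eqref{far2} gives $n(\psi)\cdot(g-k)>4.5$. When $\theta(y^-)\le\psi-180\dg$, we get $n(\psi)\cdot(g-y^-)>4.5+R\cos30\dg>5$. Otherwise the spoke $[z^-y^-]$ contains a point $p$ with $\theta(p)=\psi-180\dg$, and $n(\psi)\cdot(g-p)>4.5+\rho>5$. In each case a point of the spoke is farther than $5$ from $g$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{axis}]
We have $\Theta(\sigma_1)+\Theta(\sigma_2)\le360\dg$. So Lemma~\ref{shape} applies to one of the faces. It shows that the turning for this face exceeds $150\dg$, and hence it applies to the other face as well. It gives points $k_1,k_2\in K$ and two intervals of directions $J_1,J_2$ of length $150\dg$, namely $[\psi-180\dg,\psi-30\dg]$ in the frame of each face. By Lemma~\ref{shape}(i) they consist of normals to the arcs of $M_r$ bounding $G(\sigma_1)$ and $G(\sigma_2)$, so their interiors are disjoint.

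Call a choice of the upward direction \emph{admissible} if $J_1\subset[-180\dg,0]$ and $J_2\subset[0,180\dg]$. The centres of $J_1$ and $J_2$ differ by an angle in $[150\dg,210\dg]$, so the admissible directions form a nonempty closed interval. In the frame of either face an admissible direction is $\pm n(\zeta)$ with $\zeta\in[\psi-30\dg,\psi]$. Thus (i) holds for every admissible direction, by Lemma~\ref{shape}(i).

The points $y^\pm$ of the two faces are the ends of an \emph{upper} and a \emph{lower arc} of $M$. Each chain lies within distance $1$ of the corresponding arc, and its jumps lie on that arc. So for (ii) we need a horizontal line $\ell$ such that the upper arc is at least $R$ above it and the lower arc at least $R$ below it.

Let $\ell$ be a horizontal line meeting $K$. Call the initial end of the upper arc \emph{good} if it has $\theta\ge0$ or lies at least $R$ above $\ell$. Define good ends in the other three cases symmetrically. The height on $M$ increases for $-180\dg\le\theta\le0$ and decreases for $0\le\theta\le180\dg$, and its maximum is at least $R$ above $\ell$. So if both ends of the upper arc are good, the whole arc is at least $R$ above $\ell$. The same holds for the lower arc. Upper ends stay good when $\ell$ is lowered, and lower ends when it is raised. By Lemma~\ref{shape}(ii), the two ends coming from $F_i$ are good for the line through $k_i$.

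If $k_1$ and $k_2$ have equal heights for some admissible direction, we are done. Otherwise we may assume, by symmetry, that $k_2$ is higher than $k_1$ for all of them. Turn the upward direction counterclockwise as far as is admissible. Then $J_1=[-150\dg,0]$ or $J_2=[30\dg,180\dg]$. These cases are exchanged by a half-turn together with swapping the indices, so let $J_1=[-150\dg,0]$. The upper end coming from $F_1$ is either $y^+$ or $y^-$ in the notation of Lemma~\ref{shape}.

If it is $y^+$, then by Lemma~\ref{shape}(i) it has $\theta\ge0$, so it is good for every line. Hence all four ends are good for the line through $k_2$, as required.

If it is $y^-$, then the upward direction is $-n(\psi)$ in the frame of $F_1$. Both upper ends are good for the line through $k_1$, so $y^-$ is at least $R$ above $k_1$. This contradicts Lemma~\ref{shape}(iii).
\end{proof}

\subsection{Proof of the central Lemma}\label{seccentral}
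We use the coordinates of Lemma~\ref{axis}. The lines at heights $1,\frac12,0,-\frac12,-1$ divide the plane into six layers, numbered from the top. Each of these lines is assigned to one of its two adjacent layers.

Let $A_1$ be the Reuleaux triangle with vertices $(0,0)$ and $(\frac{\sqrt3}2,\pm\frac12)$, that is, the intersection of the closed unit discs about these points. Let $A_2$ be the Reuleaux triangle with vertices $(0,\pm\frac12)$ and $(\frac{\sqrt3}2,0)$. Put
\[
A_3=0.4A_2+\overline{B_{0.3}(0)},\qquad A_4=-A_3,\qquad A_5=-A_2,\qquad A_6=-A_1,
\]
and let $A(x)=A_i$ for $x$ in the $i$-th layer. For an oriented curve $\gamma$ define
\[
\Phi(\gamma)=\int\max_{\xi\in A(\gamma(s))}\xi\cdot\gamma'(s)\,ds .
\]
All the sets $A_i$ contain $0$ and have constant width $1$. So $\Phi\ge0$, and the values of $\Phi$ on the two orientations of a curve add up to its length. Since $(0,\pm\frac12)\in A_i$ for $2\le i\le5$, a curve joining the top and bottom layers has $\Phi\ge1$ in either direction.

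\begin{lemma}\label{calib}
Let $\hgt(y)\ge R$ and $x^\pm\in\overline{B_1(y)}$. For every rectifiable curve $P$ from $x^-$ to $x^+$ and every $e=t(\varphi)$ with $|\varphi|\le30\dg$, we have $\Phi(P)\ge e\cdot(x^+-x^-)$.
\end{lemma}

\begin{proof}
The points $x^\pm$ lie in the first layer. Let $j$ be the last layer met by $P$. If $j=1$, use $e\in A_1$. Otherwise take $w$ and $v_1,\dots,v_{j-1}$ from the table, and put $v_j=0$. The last two columns are explained below.
\[
\begin{array}{c|c|l|c|c}
j&w&v_1,\dots,v_{j-1}&L_j&U_j\\ \hline
2&\sqrt3/2&1/2&\rho&4\sin15\dg\\
3&0.64&0.47,\ 0.26&>1.233&<1.225\\
4&0.35&0.35,\ 0.43,\ 0.40&>1.554&<1.533\\
5&0.133&0.18,\ 0.49,\ 0.485,\ 0.465&>1.812&<1.801\\
6&0&0,\ 1/2,\ 1/2,\ 1/2,\ 1/2&2&2
\end{array}
\]
In each row $(w,\pm v_i)\in A_i$ for all $i\le j$. For the Reuleaux triangles one checks the distances to the vertices. For $A_3$ and $A_4$, note that $A_3$ is symmetric about the horizontal axis and contains
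\begin{itemize}
\item the points $(0.64,0)$ and $(-0.35,0)$;
\item the disc of radius $0.3$ about $(0,0.2)$;
\item the sector of radius $0.7$ with apex $(0,-0.2)$ between the directions $n(0)$ and $n(60\dg)$.
\end{itemize}

Let $V$ be the continuous function of the height that vanishes in layer $j$ and has slope $v_i$ in layer $i$. Split $P$ at a point of layer $j$. Integrate the gradient of $(w,0)\cdot x-V$ along the first part, and that of $(w,0)\cdot x+V$ along the second. With $\xi^\pm=(w,\pm v_1)$ and $\hgt(y)-1\ge\rho$, this gives
\[
\Phi(P)\ge\xi^+\cdot(x^+-y)-\xi^-\cdot(x^--y)+L_j,\qquad L_j:=2\rho v_1+v_2+\dots+v_{j-1}.
\]
Since $|x^\pm y|\le1$, it remains to show that $|\xi^+-e|+|\xi^--e|\le L_j$.

This says that $e$ lies in an ellipse with foci $\xi^\pm$. It has the form $(c-w)^2/b^2+(1-c^2)/a^2\le1$, where $c=\cos\varphi$ and $a\ge b$. The left side is convex in $c$, so it is enough to consider $\varphi=0$ and $\varphi=30\dg$. The larger of the two corresponding values of $|\xi^+-e|+|\xi^--e|$ is the entry $U_j$, and $U_j\le L_j$ in each row.
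\end{proof}

The row $j=2$ is exactly the condition $R\ge c_0$.

\begin{proof}[Proof of Lemma~\ref{central}]
{\sc Step 1: splitting the length.} Orient each path $P$ from $x^-$ to $x^+$, and each arc $O$ clockwise along $\Gamma$. An edge of an inner tree is traversed in opposite directions by two paths $P$. A nondegenerate arc $O$ is traversed backwards by exactly one path $P$. Let $\Gamma_0$ be the part of $\Gamma$ outside the two chains. It contains four spokes, each of length at most $1$. By Lemma~\ref{axis}(ii), $\Phi(\sigma_1),\Phi(\sigma_2)\ge1$. Therefore
\begin{equation}\label{split}
|\Sigma|\ge|\Gamma_0|-4+2+\sum\Phi(O)+\sum\Phi(P),
\end{equation}
where the sums run over the arcs $O$ of the chains and over the faces other than $F_1,F_2$.

{\sc Step 2: a potential.} Put $f_\alpha(x)=t(\alpha)\cdot x+\int_0^\alpha h_{N_r}$, so that $\partial_\alpha f_\alpha(y)=-\delta_y(\alpha)$. For a closed interval $I$ define $f^I(x)=f_{\hat\theta}(x)$ on the universal cover of $C$, where $\hat\theta$ is the point of $I$ nearest to $\theta(x)$.

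Along a rectifiable curve $x=k+s\,n(\theta)$ in $C$ we have $t\cdot dx=t\cdot dk+s\,d\theta$, and the two terms on the right have the same sign by convexity of $K$. Where $\theta\in I$ we get $df^I=t\cdot dk+\rho\,d\theta$. Elsewhere $df^I=t(\hat\theta)\cdot dx$. So almost everywhere
\begin{equation}\label{df}
df^I=\eta\,t(\hat\theta)\cdot dx\quad\text{with}\quad0\le\eta\le1 .
\end{equation}

Let $I=[\alpha,\alpha']\subset[\theta_1,\theta_2]$ meet $[-30\dg,30\dg]$, and let $I'$ be the intersection. By Lemma~\ref{axis}(i), there are points $p_1\in\Gamma$ between $y_1$ and $z_1$, and $p_2\in\Gamma$ between $z_2$ and $y_2$, with $|\theta(p_i)|\le30\dg$. At these points $f^I=f^{I'}$. Follow $\Gamma$ from $y_1$ to $y_2$, using $f^{I'}$ between $p_1$ and $p_2$, and $f^I$ elsewhere. By \eqref{df} the increments are bounded as follows.
\begin{itemize}
\item Along $\Gamma_0$ the increment is at most the length.
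\item Along an arc $O$ of the upper chain it is at most $\Phi(O)$, because $O$ lies in the first layer and $\eta\,t(\hat\theta)\in A_1$.
\item Between the feet of a jump of the upper chain it is at most $\Phi(P)$. This follows by integrating \eqref{df} along the chord $[x^-x^+]\subset C$ and applying Lemma~\ref{calib}.
\end{itemize}
So the terms of $|\Gamma_0|+\sum\Phi(O)+\sum\Phi(P)$ belonging to this half of $\Gamma$ add up to at least $f_{\alpha'}(y_2)-f_\alpha(y_1)$. By central symmetry, the analogous bound holds for the other half and any subinterval of $[\theta_2,\theta_1+2\pi]$ that meets $[150\dg,210\dg]$.

Write $y_2-y_1=|y_1y_2|\,t(\theta_*)$, where by convexity $\theta_1\le\theta_*\le\theta_2\le\theta_*+\pi\le\theta_1+2\pi$. These inequalities also hold with $0$ in place of $\theta_*$. Hence they hold for the point $\theta_0$ of $[-30\dg,30\dg]$ nearest to $\theta_*$. Put $\delta_i=\delta_{y_i}$. Let $W_1\subset[\theta_0-\pi,\theta_0]$ and $W_2\subset[\theta_0,\theta_0+\pi]$ be the sets where $\delta_1$ and $\delta_2$, respectively, are positive. By (N3) they are intervals containing $\theta_1$ and $\theta_2$.

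Apply the two bounds to the interval between $W_1$ and $W_2$, which contains $\theta_0$, and to the interval between $W_2$ and $W_1+2\pi$, which contains $\theta_0+\pi$. Since $f_{\alpha+2\pi}=f_\alpha+\Per N_r$, inequality \eqref{split} becomes
\[
|\Sigma|\ge\Per N_r-2+D,\qquad D:=\int_{\theta_0-\pi}^{\theta_0}(\delta_1)_++\int_{\theta_0}^{\theta_0+\pi}(\delta_2)_+ .
\]

{\sc Step 3: $D>\min\{\ex(y_1),\ex(y_2)\}$.} Note that $\delta_2-\delta_1=|y_1y_2|\sin(\theta-\theta_*)$. If $\theta_0=\theta_*$, then
\[
D=\Per\conv(N_r\cup\{y_1,y_2\})-\Per N_r>\ex(y_1),
\]
because $y_2\notin\conv(N_r\cup\{y_1\})$. Otherwise we may assume by symmetry that $\theta_*>\theta_0=30\dg$.

Suppose that $\theta_1\le-30\dg$. By (N3), $\delta_1\le0$ on $[30\dg,\theta_*]$. On $[\theta_*,210\dg]$ we have $\delta_2\ge\delta_1$, and just after $\theta_2$ we have $\delta_2>(\delta_1)_+$. So $D>\ex(y_1)$. In the same way, $\theta_2\le150\dg$ implies $D>\ex(y_2)$.

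There remains the case $\theta_1\in(-30\dg,0]$ and $\theta_2\in(150\dg,180\dg]$. By (N3) the integral of $(\delta_i)_+$ over $[\theta_i+30\dg,\theta_i+60\dg]$ is at most its integral over $[\theta_i,\theta_i+30\dg]$. Hence
\[
D\ge\sum_{i=1}^2\int_{\theta_i-60\dg}^{\theta_i+30\dg}(\delta_i)_+>\frac{\ex(y_1)+\ex(y_2)}2 .\qedhere
\]
\end{proof}

\end{document}
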